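# Gradient Boosting Solves Kernel Ridge Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ustimenko, Beliakov and Prokhorenkova bounded the error with which gradient boosting on randomized oblivious trees solves a Kernel Ridge Regression problem. We derive their convergence theorem from three elementary inequalities and one linear recursion. The argument needs no burn-in and works for every positive random strength. It also yields a dimension-free bound on predictions and the Gaussian process limit of their sampler. The explicit constants printed in their appendix are false, as we show by two examples, and our bound supplies valid ones.

## 1 Introduction

Gradient boosted decision trees (GBDT) are a standard tool for tabular data (Friedman, 2001; Prokhorenkova et al., 2018). Every tree is fitted to the errors of its predecessors, which makes the final model hard to describe. Ustimenko, Beliakov & Prokhorenkova (2023), cited below as UBP, identified this model for boosting with shrinkage and noisy split selection: it approximates the solution of a Kernel Ridge Regression (KRR) problem.

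Their main result (UBP, Theorem 3.8) concerns the excess KRR objective $V$ after $T$ iterations, with $N$ samples and regularization $\lambda$. It says that if the random strength $\beta$ and the burn-in $T_1$ are large enough and the learning rate $\epsilon$ is small enough, then for all $T\ge T_1$,

$$
\mathbb E V(f_T,\lambda)\le \mathcal O\Big(e^{-\Omega(\epsilon(T-T_1)/N)}+\frac{\lambda^2\epsilon}{N^2}+\epsilon+\frac{\lambda}{\beta N^2}\Big). \tag{1}
$$

The original proof compares a changing kernel with a fixed one in three inner products. It uses about twenty auxiliary statements and two successive descent arguments.

We prove (1), with $T_1=0$, from one observation: *the discounted sum of the scores of the chosen trees never exceeds the initial squared error.* The score controls both the bias and the variance of a boosting step relative to kernel gradient descent. One inequality therefore bounds both errors at all times. The proof is in Appendix C and assumes no result of UBP.

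UBP also give a version of (1) with explicit constants, which they call the full statement. That version cannot be proved, since Section 5 refutes it in two different ways. Theorem 3.4 replaces it under weaker hypotheses.

## 2 Background

Fix points $\mathbf x=(x_1,\dots,x_N)$ in $X\subset\mathbb R^d$ and targets $y\in\mathbb R^N$. Expectations refer to the randomness of the algorithm. We write $\|r\|_N^2=\frac1N\sum_i r_i^2$ for vectors and $\|f\|_N=\|f(\mathbf x)\|_N$ for functions.

### 2.1 Gradient boosted decision trees

We study Algorithms 1 and 2 of UBP. Each feature has $n$ fixed thresholds, giving $nd$ candidate splits. An oblivious tree structure $\nu$ is a set of $m\le nd$ splits, and it partitions $X$ into leaves. Let $\mathcal V$ be the set of these structures and $\pi$ the uniform distribution on $\mathcal V$.

For a leaf $\ell$, let $N_\ell$ count its training points. Let $\bar r_\ell$ be the mean of $r\in\mathbb R^N$ over those points, or $0$ if there are none. The fitted tree and its score are

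$$
g_\nu[r]=\sum_{\ell\text{ leaf of }\nu}\bar r_\ell\,\mathbf 1_\ell,\qquad 
D(\nu,r)=\sum_{\ell\text{ leaf of }\nu}\frac{N_\ell}{N}\,\bar r_\ell^{\,2}.
$$

The same formulas apply to trees with fewer than $m$ splits.

Boosting starts from $f_0=0$. At iteration $\tau$ it computes $r_\tau=y-f_\tau(\mathbf x)$ and grows $\nu_\tau$ one split at a time. Among the unused splits, it takes the one that maximizes the score of the enlarged tree plus independent $\mathrm{Gumbel}(0,\beta)$ noise. It then sets

$$
f_{\tau+1}=qf_\tau+\epsilon g_\tau,\qquad\text{where } g_\tau=g_{\nu_\tau}[r_\tau],\quad q=1-\epsilon a,\quad a=\lambda/N. \tag{2}
$$

Our only assumptions are $\lambda,\beta>0$ and $0<\epsilon(1+\lambda/N)\le1$. The last one means $0<\epsilon\le q$.

### 2.2 Kernel ridge regression

Put $w_\ell=N/\max\{N_\ell,1\}$. The stationary kernel of UBP is

$$
\mathcal K(x,x')=\langle\Phi(x),\Phi(x')\rangle,\qquad 
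\Phi(x)=\Big(\sqrt{\pi(\nu)w_\ell}\;\mathbf 1_\ell(x)\Big)_{\nu\in\mathcal V,\ \ell\text{ leaf of }\nu}.
$$

Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). The map $u\mapsto\langle u,\Phi(\cdot)\rangle$ sends $\Phi(x)$ to $\mathcal K(\cdot,x)$. It is thus an isometry from $\operatorname{span}\Phi(X)$ onto $\mathcal H$, and it vanishes on the orthogonal complement. Hence $\mathcal H$ is the finite-dimensional space of all tree ensembles, and

$$
\|\langle u,\Phi(\cdot)\rangle\|_{\mathcal H}\le\|u\|_2. \tag{3}
$$

The KRR objective is $L(f)=\frac12\|y-f(\mathbf x)\|_N^2+\frac a2\|f\|_{\mathcal H}^2$. With $G=\mathcal K(\mathbf x,\mathbf x)$, its minimizer is $f_*^\lambda=\mathcal K(\cdot,\mathbf x)(G+\lambda I)^{-1}y$. We set $V(f,\lambda)=L(f)-L(f_*^\lambda)$.

## 3 Convergence of GBDT in RKHS

### 3.1 Preliminaries

Averaging within the leaves of $\nu$ is an orthogonal projection $P_\nu$ of $\mathbb R^N$. Directly from the definitions,

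$$
g_\nu[r](\mathbf x)=P_\nu r,\qquad D(\nu,r)=\|P_\nu r\|_N^2,\qquad 
\sum_\nu\pi(\nu)g_\nu[r]=\tfrac1N\mathcal K(\cdot,\mathbf x)r. \tag{4}
$$

In particular, $G/N=\sum_\nu\pi(\nu)P_\nu$ has its eigenvalues in $[0,1]$. Let $\kappa$ be the smallest positive eigenvalue of $G$.

The image of $G$ is $\sum_\nu\operatorname{Im}P_\nu=\{f(\mathbf x):f\in\mathcal H\}$. Projecting $y$ onto this space changes no score and no fitted tree, and it shifts $L$ by a constant. We therefore assume $y\in\operatorname{Im}G$ and define

$$
R=\|y\|_2,\qquad Y^2=\frac{R^2}N,\qquad \eta=\frac{mY^2}{\beta},\qquad M=e^\eta,\qquad \gamma=M+M^{-1}-2.
$$

Here $R$ and $M$ are the constants $R$ and $M_\beta$ of UBP's Appendix G. Note that $\gamma=M(1-e^{-\eta})^2\le M\eta^2$.

### 3.2 Evolution of residuals

Write $D_\tau=D(\nu_\tau,r_\tau)$. The first lemma is the observation from the introduction. It and the next two lemmas are proved in Appendix C.1.

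**Lemma 3.1** (Discounted scores)**.** For every $T\ge0$ and every sequence of trees,

$$
\|r_T\|_N^2+\epsilon\sum_{\tau<T}q^{T-1-\tau}D_\tau\le Y^2.
$$

### 3.3 Distribution of trees

Let $p_\tau$ be the law of $\nu_\tau$ given the earlier trees. Bounded residuals keep it comparable to $\pi$.

**Lemma 3.2.** For all $\tau$ and $\nu$, we have $M^{-1}\le p_\tau(\nu)/\pi(\nu)\le M$. Consequently,

$$
\frac{(p_\tau(\nu)-\pi(\nu))^2}{\pi(\nu)}\le\gamma\,p_\tau(\nu).
$$

### 3.4 RKHS norm of an ensemble

Scores also bound RKHS norms.

**Lemma 3.3.** For all $r\in\mathbb R^N$ and all real coefficients $c_\nu$,

$$
\Big\|\sum_\nu c_\nu g_\nu[r]\Big\|_{\mathcal H}^2\le\sum_\nu\frac{c_\nu^2}{\pi(\nu)}D(\nu,r).
$$

### 3.5 Convergence to KRR

We can now state the main theorem. Its proof is in Appendix C.2.

**Theorem 3.4.** Let $\lambda,\beta>0$ and $0<\epsilon(1+\lambda/N)\le1$. Then for every $T\ge0$,

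$$
\mathbb EV(f_T,\lambda)\le\frac{3R^2}{2N}\Big(e^{-2(\lambda+\kappa)\epsilon T/N}+\epsilon+\frac{|\mathcal V|\lambda\epsilon}{N}+\gamma\Big). \tag{5}
$$

In particular, if $\beta\ge\max\{mR^2/N,\ m^2R^4/(\lambda N)\}$, then (1) holds for every $T_1\ge0$, with a prefactor depending only on $R$ and $|\mathcal V|$. If also $\epsilon\le1/(\beta|\mathcal V|)$, the prefactor depends only on $R$.

Two complements follow from the same decomposition, see Appendix D. The first shows that $|\mathcal V|$ does not enter the error of the predictions.

**Corollary 3.5** (Dimension-free convergence of predictions)**.** For every $x\in X$ and $T\ge0$,

$$
\mathbb E\big(f_T(x)-f_*^\lambda(x)\big)^2\le3R^2\mathcal K(x,x)\Big(\frac{e^{-2(\lambda+\kappa)\epsilon T/N}+2\epsilon}{\max\{\lambda,\kappa\}}+\frac\gamma\lambda\Big)+6R^2\epsilon.
$$

Since $\mathcal K(x,x)\le N$ and $\kappa$ may be replaced by $0$, this bound is dimension-free for each $\lambda>0$. For $\beta\ge\max\{mR^2/N,\ m^2R^4/(\lambda^2N)\}$ we have $\gamma/\lambda\le3\lambda/(\beta N)$. Integrating over $x$ then gives the $L_2$ estimate of UBP's Corollary 3.9.

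The second complement removes $\lambda$ from the threshold for $\beta$ in Theorem 3.4. It matters only when $\lambda\to0$.

**Proposition 3.6** (Small regularization)**.** In (5), $\gamma$ may be replaced by

$$
\gamma\big(4e^{-\kappa\epsilon T/(4MN)}+20M\lambda/\kappa\big).
$$

Hence (1) holds for all $\beta\ge mR^2/N$, with constants depending only on $R$, $m$, $|\mathcal V|$ and $\kappa$.

## 4 Gaussian inference

The posterior sampler of UBP follows the sample-then-optimize scheme (Matthews et al., 2017). Fix $\sigma,\delta>0$ and put $\lambda=\delta^2/\sigma^2$. Draw $T_0$ independent trees with structures from $\pi$ and independent leaf values $\mathcal N(0,w_\ell)$. Let $h$ be their sum divided by $\sqrt{T_0}$. Then train $f_T$ on the targets $y'=y-\sigma h(\mathbf x)+\zeta$, where $\zeta\sim\mathcal N(0,\delta^2I)$ is independent of $h$.

Corollary 3.5 gives UBP's Theorem 4.2, with the limit made explicit. See Appendix D.3 for the proof.

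**Theorem 4.1.** Let $T_0,\beta,\epsilon T\to\infty$ and $\epsilon\to0$. The finite-dimensional distributions of $\sigma h+f_T$ converge to those of the Gaussian process with mean $f_*^\lambda$ and covariance

$$
\sigma^2\big(\mathcal K(x,x')-\mathcal K(x,\mathbf x)(G+\lambda I)^{-1}\mathcal K(\mathbf x,x')\big).
$$

Adding independent $\mathcal N(0,\delta^2)$ noise gives the predictive posterior.

## 5 Synthetic examples

The bound (5) involves $|\mathcal V|$ and $\kappa$, while the explicit version of (1) in UBP's Theorem G.23 involves neither. That statement sets

$$
C=M\lambda R^2\Big(\frac1{2N}+\frac{4M(M^2-1)\lambda}{(1+M\lambda)N}+\frac{4\epsilon}{1+M\lambda}\Big(\frac{2\lambda}{N^2}+M+\frac{2M\lambda^2}{N^2}\Big)\Big),
$$

$$
T_1=\Big\lfloor\frac{2MN}{\epsilon(1+M\lambda)}\log\frac{R^2}{2CN}\Big\rfloor+1,
$$

and assumes

$$
\epsilon\Big(1+\frac\lambda N\Big)<1,\qquad \epsilon\le\min\Big\{\frac{1+M\lambda}{4MN},\frac{1+\lambda}{8N}\Big\},\qquad e^{4mC/\beta}\le\frac54. \tag{6}
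$$

It asserts that for $T\ge T_1$,

$$
\mathbb EV(f_T,\lambda)\le2\Big(C+\frac{\lambda R^2}N\Big)e^{-\frac{1+\lambda}{4N}\epsilon(T-T_1)}+\frac{8\lambda R^2}{1+\lambda}\Big(\frac{\lambda M^2}N+\epsilon+\frac{2\epsilon\lambda(1+\lambda)}{N^2}\Big). \tag{7}
$$

The hypotheses (6) do imply (1). Indeed, $C\ge M\lambda R^2/(2N)$ forces $M\eta\le1/(8\lambda)$, so $\gamma\le mR^2/(8\lambda\beta N)$. Then (5) gives (1) with a prefactor depending on $R,m,|\mathcal V|,\lambda$.

They do not imply (7). In both examples below, $X=\{-1,1\}^d$, $m=n=1$, and every threshold is $0$. A tree structure is then a coordinate, so $|\mathcal V|=d$. The computations are in Appendix E.

**Example 5.1** (The factor $|\mathcal V|$ is needed)**.** Take $N=1$, $x_1=(1,\dots,1)$, $y=1$ and $\lambda=1$. For all $\beta>0$ and $\epsilon\le1/2$,

$$
\liminf_{T\to\infty}\mathbb EV(f_T,1)\ge(d-1)\epsilon/32.
$$

For $\epsilon=1/8$ and large $\beta$, the hypotheses (6) hold, but the right side of (7) does not depend on $d$. So the dimension must enter either the prefactor in (1) or the restriction on $\epsilon$. Theorem 3.4 offers both choices.

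**Example 5.2** (The rate $\lambda+\kappa$ cannot become $\lambda+1$)**.** Take $N=2$, $x_1=(1,\dots,1)$, $x_2=(-1,1,\dots,1)$ and $y=(1,-1)$. Let $\lambda=2/d$, $\beta=1$ and $\epsilon=1/100$. As $d\to\infty$, the hypotheses (6) hold and the right side of (7) at $T=T_1$ tends to $0$. However, $\mathbb EV(f_{T_1},\lambda)\ge1/8-o(1)$.

## 6 Conclusion

Boosting with shrinkage is kernel gradient descent with a bias and a martingale perturbation, and the scores of the chosen trees bound both. This gives a short proof of the convergence theorem of UBP, with valid constants. A natural next question is to describe the model for small $\beta$, where (5) still holds but its bias term is large.

## A Notation

- $\epsilon,\lambda,\beta$: learning rate, regularization and random strength.
- $a=\lambda/N$ and $q=1-\epsilon a$.
- $\pi,p_\tau$: uniform and actual laws of the tree structure on $\mathcal V$.
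- $r_\tau,g_\tau,D_\tau$: residual, fitted tree and score at iteration $\tau$.
- $G,\kappa$: Gram matrix and its smallest positive eigenvalue.
- $R,Y$: Euclidean and root-mean-square norms of the projected targets.
- $\eta=mY^2/\beta$, $M=e^\eta$ and $\gamma=M+M^{-1}-2$.

In the proofs, sums over $\tau$ run over $0\le\tau<T$, and **$k$ stands for $T-1-\tau$**.

## B Additional related work

The algorithm, the kernel and the sampler are due to UBP. The ratio bound in Lemma 3.2 is their Lemma F.2, and the bound $\|r_T\|_N\le Y$ appears in their Lemma G.20. We reprove both. Lemma 3.1 is a discounted form of the energy identity of matching pursuit (Mallat & Zhang, 1993). Lemma 3.3 is an instance of the formula of Aronszajn (1950) for the norm associated with a sum of kernels.

Unrolling a linear recursion is standard for linear boosting (Bühlmann & Yu, 2003), and splitting off a martingale is standard in online kernel learning (e.g., Tarrès & Yao, 2011). The closest use of this method is by Sun & Raskutti (2024). In a study of early stopping that covers the trees of UBP, they treat the changing kernel as a perturbation of the stationary one on the training points. Ajalloeian & Stich (2020) analyze general biased stochastic gradients under assumed bounds on the bias and the noise. What we add is to bound both perturbations in $\mathcal H$ by the score and to sum them with Lemma 3.1.

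Zhou & Hooker (2022) and Fang et al. (2025) obtain KRR limits for other boosting schemes under non-adaptivity assumptions on the trees. Dombry & Duchamps (2021) allow adaptive softmax splits and obtain a nonlinear differential equation as the learning rate vanishes. These results do not give (1).

## C Proof of Theorem 3.4

### C.1 Main lemmas

*Proof of Lemma 3.1.* Evaluating (2) on the training points gives

$$
r_{\tau+1}=(q-\epsilon)\,r_\tau+\epsilon\,(I-P_{\nu_\tau})r_\tau+(1-q)\,y. \tag{8}
$$

This is a convex combination, and $\|(I-P_{\nu_\tau})r_\tau\|_N^2=\|r_\tau\|_N^2-D_\tau$. By convexity of the squared norm,

$$
\|r_{\tau+1}\|_N^2+\epsilon D_\tau\le q\|r_\tau\|_N^2+(1-q)Y^2.
$$

So the left side $E_T$ of the lemma satisfies $E_0=Y^2$ and $E_{T+1}\le qE_T+(1-q)Y^2$. Induction finishes the proof. ∎

*Proof of Lemma 3.2.* Adding independent $\mathrm{Gumbel}(0,\beta)$ noise to the scores and maximizing selects each candidate with probability proportional to $e^{\text{score}/\beta}$ (the classical Gumbel-max identity). By (4) and Lemma 3.1, all scores lie in $[0,Y^2]$. Each of the $m$ choices therefore has probability within a factor $e^{Y^2/\beta}$ of its probability under uniform selection. Multiply over the choices and sum over the orderings of the splits of $\nu$ to get the first claim. For $t=p_\tau(\nu)/\pi(\nu)\in[M^{-1},M]$ we then have $(t-1)^2/t=t+t^{-1}-2\le\gamma$, which is the second claim. ∎

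*Proof of Lemma 3.3.* Apply (3) with $u_{\nu,\ell}=c_\nu\bar r_\ell/\sqrt{\pi(\nu)w_\ell}$, and note that $\sum_\ell\bar r_\ell^{\,2}/w_\ell=D(\nu,r)$. ∎

### C.2 Main theorem

Define $\Sigma f=\frac1N\mathcal K(\cdot,\mathbf x)f(\mathbf x)$. The reproducing property gives $\langle\Sigma f,f'\rangle_{\mathcal H}=\frac1N\sum_jf(x_j)f'(x_j)$, so $\Sigma$ is self-adjoint on $\mathcal H$. The operators $\Sigma$ and $G/N$ are products of the same two maps in opposite orders, so they have the same nonzero eigenvalues. Fix an orthonormal eigenbasis $(\psi_i)$ of $\Sigma$, with eigenvalues $s_i\in\{0\}\cup[\kappa/N,1]$. The operator $Q=qI-\epsilon\Sigma$ has eigenvalues $q_i=1-\epsilon(a+s_i)\in[0,q]$.

The objective $L$ is quadratic with Hessian $A=aI+\Sigma$. Hence

$$
V(f,\lambda)=\tfrac12\|f-f_*^\lambda\|_A^2,\qquad 
\|f\|_A^2:=\|f\|_N^2+a\|f\|_{\mathcal H}^2=\sum_i(a+s_i)\langle f,\psi_i\rangle_{\mathcal H}^2.
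$$

Its gradient vanishes at $f_*^\lambda$, that is,

$$
af_*^\lambda=\tfrac1N\mathcal K(\cdot,\mathbf x)\big(y-f_*^\lambda(\mathbf x)\big). \tag{9}
$$

**The recursion.** Define the bias and the noise of a step by

$$
b_\tau=\sum_\nu\big(p_\tau(\nu)-\pi(\nu)\big)g_\nu[r_\tau],\qquad 
z_\tau=g_\tau-\sum_\nu p_\tau(\nu)g_\nu[r_\tau].
$$

By (4) and (9), $g_\tau=af_*^\lambda-\Sigma(f_\tau-f_*^\lambda)+b_\tau+z_\tau$. Thus (2) reads

$$
f_{\tau+1}-f_*^\lambda=Q(f_\tau-f_*^\lambda)+\epsilon b_\tau+\epsilon z_\tau.
$$

Since $f_0=0$,

$$
f_T-f_*^\lambda=-Q^Tf_*^\lambda+B+Z,\qquad B=\epsilon\sum_\tau Q^kb_\tau,\qquad Z=\epsilon\sum_\tau Q^kz_\tau, \tag{10}
$$

where $Q^T$ is the $T$-th power of $Q$. We bound the three terms.

**Initial error.** If $s_i=0$, then $\psi_i(\mathbf x)=0$, so $\psi_i$ is orthogonal to $f_*^\lambda$ by (9). For all other $i$ we have $q_i\le e^{-(\lambda+\kappa)\epsilon/N}$. Also $\|f_*^\lambda\|_A^2=2V(0,\lambda)\le 2L(0)=Y^2$. Hence

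$$
\|Q^Tf_*^\lambda\|_A^2\le Y^2e^{-2(\lambda+\kappa)\epsilon T/N}. \tag{11}
$$

**Bias.** Lemmas 3.3 and 3.2 give $\|b_\tau\|_{\mathcal H}^2\le\gamma\sum_\nu p_\tau(\nu)D(\nu,r_\tau)$, so $\mathbb E\|b_\tau\|_{\mathcal H}^2\le\gamma\,\mathbb ED_\tau$. Since $\epsilon(a+s_i)\sum_\tau q_i^k=1-q_i^T\le1$, the Cauchy–Schwarz inequality gives

$$
(a+s_i)\langle B,\psi_i\rangle_{\mathcal H}^2\le\epsilon\sum_\tau q_i^k\langle b_\tau,\psi_i\rangle_{\mathcal H}^2. \tag{12}
$$

Use $q_i\le q$, sum over $i$, and apply Lemma 3.1:

$$
\mathbb E\|B\|_A^2\le\gamma\,\epsilon\sum_\tau q^k\,\mathbb ED_\tau\le\gamma Y^2. \tag{13}
$$

**Noise.** The $z_\tau$ are martingale differences, and conditional centering does not increase a second moment. So for any seminorm $|\cdot|$ given by a positive semidefinite quadratic form,

$$
\mathbb E|Z|^2=\epsilon^2\sum_\tau\mathbb E|Q^kz_\tau|^2\le\epsilon^2\sum_\tau\mathbb E|Q^kg_\tau|^2. \tag{14}
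$$

We have $\|g_\tau\|_N^2=D_\tau$ by (4), and $\|g_\tau\|_{\mathcal H}^2\le|\mathcal V|D_\tau$ by Lemma 3.3. Thus $\|Q^kg_\tau\|_A^2\le q^k(1+a|\mathcal V|)D_\tau$, and Lemma 3.1 gives

$$
\mathbb E\|Z\|_A^2\le\epsilon(1+a|\mathcal V|)Y^2. \tag{15}
$$

By (10), $\mathbb EV(f_T,\lambda)$ is at most $3/2$ times the sum of the bounds (11), (13) and (15). This is (5).

To obtain (1), note that the stated condition on $\beta$ gives $\eta\le1$ and $\eta^2\le\lambda/(\beta N)$. Hence $\gamma/N\le3\lambda/(\beta N^2)$. Also $\lambda\epsilon/N\le\epsilon+\lambda^2\epsilon/N^2$. Finally, if $\epsilon\le1/(\beta|\mathcal V|)$, then $|\mathcal V|\lambda\epsilon/N^2\le\lambda/(\beta N^2)$. ∎

## D Proofs of the remaining statements

### D.1 Proof of Corollary 3.5

Put $\mu=\max\{\lambda,\kappa\}/N$, and recall that $f(x)^2\le\mathcal K(x,x)\|f\|_{\mathcal H}^2$. The first two terms of (10) are controlled by (11) and (13), because

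$$
\|Q^Tf_*^\lambda\|_{\mathcal H}^2\le\mu^{-1}\|Q^Tf_*^\lambda\|_A^2,\qquad \|B\|_{\mathcal H}^2\le a^{-1}\|B\|_A^2.
$$

For the noise, let $\Delta_i=q^k-q_i^k\in[0,q^k]$. We have $\Delta_i\le kq^{k-1}\epsilon s_i\le s_i/a$, since $kq^{k-1}(1-q)\le1$. We also have $\Delta_i\le Ns_i/\kappa$, since either $s_i=\Delta_i=0$ or $Ns_i/\kappa\ge1$. Thus $\Delta_i^2\le q^ks_i/\mu$, and

$$
\|(q^kI-Q^k)g_\tau\|_{\mathcal H}^2\le q^k\|g_\tau\|_N^2/\mu=q^kD_\tau/\mu.
$$

Every nonzero value of $g_\tau$ is attained at a training point, so $g_\tau(x)^2\le ND_\tau$. Together these give

$$
(Q^kg_\tau)(x)^2\le2q^k\big(N+\mathcal K(x,x)/\mu\big)D_\tau.
$$

Now (14) with $|f|=|f(x)|$ and Lemma 3.1 give $\mathbb EZ(x)^2\le2\epsilon Y^2(N+\mathcal K(x,x)/\mu)$. Add the three bounds and multiply by $3$. ∎

### D.2 Proof of Proposition 3.6

Only (13) needs to be improved. Put $c=\kappa/(4MN)$ and $\theta=1-\epsilon c$, and define

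$$
u_\tau=(\mathbb E\|r_\tau\|_N^2)^{1/2},\qquad v_\tau=(\mathbb ED_\tau)^{1/2},\qquad \omega_\tau=v_\tau^2/u_\tau,
$$

with $0/0=0$. Then $v_\tau\le u_\tau\le Y$. Since $r_\tau\in\operatorname{Im}G$, Lemma 3.2 and (4) give $v_\tau^2\ge\mathbb E[r_\tau^\top Gr_\tau]/(MN^2)\ge4cu_\tau^2$. Therefore

$$
\omega_\tau\ge4cu_\tau,\qquad \omega_\tau\ge2\sqrt c\,v_\tau,\qquad Y\omega_\tau\ge v_\tau^2.
$$

As $\epsilon\le q$, we have

$$
\mathbb E\|(qI-\epsilon P_{\nu_\tau})r_\tau\|_N^2=q^2u_\tau^2-\epsilon(2q-\epsilon)v_\tau^2\le(qu_\tau-\epsilon\omega_\tau/2)^2,
$$

and the last bracket is nonnegative. Minkowski's inequality applied to (8) yields

$$
u_{\tau+1}\le qu_\tau-\tfrac\epsilon2\omega_\tau+\epsilon aY\le\theta u_\tau-\tfrac\epsilon4\omega_\tau+\epsilon aY.
$$

Unrolling each inequality from $u_0=Y$ gives

$$
\epsilon\sum_\tau q^k\omega_\tau\le2Y,\qquad \epsilon\sum_\tau\theta^k\omega_\tau\le4Y(\theta^T+a/c).
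$$

Minkowski's inequality and the first estimate show that

$$
\mathbb E\|B\|_{\mathcal H}^2\le\gamma\Big(\epsilon\sum_\tau q^kv_\tau\Big)^2\le\gamma Y^2/c.
$$

Next, sum (12) over the indices with $s_i>0$, for which $q_i\le\theta$. The second estimate gives

$$
\mathbb E\|B\|_N^2\le\gamma\epsilon\sum_\tau\theta^kv_\tau^2\le4\gamma Y^2(\theta^T+a/c).
$$

Hence $\mathbb E\|B\|_A^2\le\gamma Y^2(4e^{-c\epsilon T}+5a/c)$, which is the first claim. If $\beta\ge mR^2/N$, then $M\le e$ and $\gamma\le3mR^2/(\beta N)\le3$, so (1) follows. ∎

### D.3 Proof of Theorem 4.1

Write $W(x)=\mathcal K(x,\mathbf x)(G+\lambda I)^{-1}$. Given $h$ and $\zeta$, Corollary 3.5 applies with $R\le\|y'\|_2$. Its bound tends to zero uniformly over bounded $y'$, and $\mathbb E\|y'\|_2^2$ does not depend on $T_0$. Hence $f_T(x)-W(x)y'\to0$ in probability.

The trees that form $h$ are i.i.d. and centered, with covariance $\mathcal K$. By the multivariate central limit theorem, $h$ converges in law on every finite set to a centered Gaussian process $h_\infty$ with covariance $\mathcal K$, independent of $\zeta$. The limit of $\sigma h+f_T$ is therefore

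$$
W(x)y+\sigma h_\infty(x)-W(x)\big(\sigma h_\infty(\mathbf x)-\zeta\big).
$$

The vector in the last bracket has covariance $\sigma^2(G+\lambda I)$, and its covariance with $\sigma h_\infty(x)$ is $\sigma^2\mathcal K(\mathbf x,x)$. Expanding gives the stated mean and covariance. ∎

## E Details of the examples

**Example 5.1.** All splits have the same score, so the $\nu_\tau$ are independent uniform coordinates. By (8), $r_{\tau+1}=(1-2\epsilon)r_\tau+\epsilon$, so $r_\tau$ is deterministic and at least $1/2$. The fitted tree is $g_\tau(x)=r_\tau(1+x^{(\nu_\tau)})/2$.

The kernel is $\mathcal K(x,x')=\frac12+\frac1{2d}\langle x,x'\rangle$, so an affine function $c_0+\langle c,x\rangle$ has squared RKHS norm $2c_0^2+2d\|c\|_2^2$. The linear part of $f_T$ is $c=\frac\epsilon2\sum_\tau q^kr_\tau\mathbf e_{\nu_\tau}$, where $\mathbf e_j$ is the $j$-th standard basis vector. Since $V(f,1)\ge\frac12\|f-f_*^\lambda\|_{\mathcal H}^2$ and $f_*^\lambda$ is deterministic,

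$$
\mathbb EV(f_T,1)\ge d\,\mathbb E\|c-\mathbb Ec\|_2^2=\frac{(d-1)\epsilon^2}4\sum_\tau q^{2k}r_\tau^2\ge\frac{(d-1)\epsilon}{32}\big(1-q^{2T}\big).
$$

The step of UBP that fails here is the claim, based on their Lemma G.11, that $f\mapsto g_\nu[f(\mathbf x)]$ is a contraction of $\mathcal H$. This map sends the unit vector $\mathcal K(\cdot,x_1)$ to a function of squared norm $(d+1)/2$.

**Example 5.2.** Only the first coordinate separates the two points, so $P_1y=y$ and $P_jy=0$ for $j>1$. Thus $Gy=(2/d)y$, $\kappa=2/d=\lambda$ and $f_*^\lambda(\mathbf x)=y/2$. We have $R^2=2$, $M=e$, $C=\Theta(1/d)$ and $T_1=\Theta(\log d)$. So (6) holds for large $d$, and the right side of (7) at $T=T_1$ is $\mathcal O(1/d)$.

On the other hand, $f_\tau(\mathbf x)=t_\tau y$, where $t_0=0$ and

$$
t_{\tau+1}=qt_\tau+\epsilon(1-t_\tau)\mathbf 1_{\{\nu_\tau=1\}}\in[0,1].
$$

Lemma 3.2 gives $\mathbb Et_{T_1}\le e\epsilon T_1/d\to0$. Hence

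$$
\mathbb EV(f_{T_1},\lambda)\ge\tfrac12\mathbb E\big(t_{T_1}-\tfrac12\big)^2\ge\tfrac18-o(1).
$$

The step of UBP that fails here is their Lemma G.7, which asserts in our notation that $\kappa\ge1$.
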